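# Range queries and curvature: classifying the optimal error of private counting workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A workload of counting queries is usually specified by one condition $f(y,t)$ relating query parameters $y$ to a tuple $t$. The singular value bound of Li and Miklau measures the hardness of a given workload matrix. We ask which error rates a condition can produce as the domain grows.

We study the worst per-query mean squared error of the best $(\epsilon,\delta)$-differentially private mechanism, on the worst domain of $n$ cells and on databases of any size, for fixed $0<\delta\le\epsilon\le 1/8$. Our main result covers every satisfiable condition built from comparisons between a semialgebraic function of $y$ and one of $t$. This includes all first-order conditions in real linear arithmetic. Each such condition is equivalent, by reductions in both directions, to orthogonal range counting in a unique dimension $k$. Its optimal error is $\Theta(\log^{2k}n)$, and the matrix mechanism attains this rate. The same list of rates holds for integer linear arithmetic on regular grids.

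For arbitrary polynomial conditions we prove a gap theorem, restricted to workloads that are unchanged by small perturbations of the parameters and cells. The optimal error is zero, or $\Theta(\log^{2k}n)$ for an integer $k$, or $\Omega(\sqrt n)$. The last case occurs exactly when a certain curvature of the boundary is nonzero.

## 1 Introduction

Analysts describe workloads by conditions. A typical workload joins a private table $T$ with a public table $Q$ of parameters, using a condition $f(y,t)$, and asks how many tuples of $T$ match each row $y$ of $Q$. Equality conditions give histograms, and order conditions give range queries. Temporal, spatial and linear-score queries arise in the same way.

Li and Miklau [17] asked what makes one set of counting queries harder to answer privately than another. Their singular value bound limits the accuracy of the matrix mechanism [16] on any workload matrix. Edmonds, Nikolov and Ullman [10] later showed that, on large databases and for fixed privacy parameters, the best matrix mechanism is within a constant factor of the best mechanism of any kind. The hardness of a single matrix can therefore be computed.

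Much less is known about conditions. Axis-parallel boxes in $d$ dimensions have error $\Theta(\log^{2d}n)$ [19], and halfspaces have error about $n^{1-1/d}$ [21]. Such rates have been found one family at a time. Could another condition have error $\log^3 n$, or $2^{\sqrt{\log n}}$, or $n^{0.1}$? Could a condition be easy for some reason other than the one behind hierarchical strategies?

Counting attributes or inequalities does not settle these questions. Interval overlap and interval containment both use two attributes and two inequalities, but their errors are $\log^2 n$ and $\log^4 n$. In three dimensions, counting the tuples that a point dominates costs $\log^6 n$. Counting those that it dominates *or* is dominated by costs only $\log^4 n$.

The workload algebra of [17] provides rules for union and cross product. We replace such rules by a classification of entire languages of conditions, with negation and quantifiers included. Our contributions are as follows.

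* Call a condition *separable* if it is a Boolean combination of comparisons between a semialgebraic function of $y$ and one of $t$. We show that every satisfiable separable condition is a signed sum of grouped $k$-dimensional range queries, and also contains $k$-dimensional range counting, for the same $k$. Its optimal error is $\Theta(\log^{2k}n)$ (Theorem 4.2). Both reductions also apply under $\epsilon$-differential privacy.

* We show that every satisfiable condition in integer linear arithmetic has error $\Theta(\log^{2k}N)$ on the full grid of side $N$, for some integer $k$ (Theorem 4.11).

* For conditions with arbitrary multiplication, we consider workloads that are stable under small perturbations. On these, a condition either behaves like a separable one or contains halfplane counting. No rate lies strictly between polylogarithmic and $\sqrt n$ (Theorem 5.2).

The lower bounds apply to all private mechanisms, including data-dependent ones. The stated rates assume fixed $0<\delta\le\epsilon\le1/8$ and no bound on the database size, and their constants depend on the condition. Except in Theorem 4.11, they refer to the worst placement of $n$ cells. We do not determine the polynomial exponent of every curved condition.

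Section 2 gives definitions, and Section 3 relates error to range terms and corners. Section 4 proves the main theorem, and Section 5 proves the gap theorem. Related work is discussed in Section 6. Proofs omitted from the text are in Appendix A.

## 2 Definitions & Background

### 2.1 Predicates & workloads

A set is *semialgebraic* if it is defined by a first-order formula over the reals using $+$, $\times$, $<$ and real constants. A function is semialgebraic if its graph is. It need not be continuous. We write $[\,\cdot\,]$ for the indicator of a statement.

**Definition 2.1 (Workloads of a predicate).** A *predicate* is a semialgebraic function $f:\mathbb R^a\times\mathbb R^b\to\{0,1\}$. Given finite sets $Q\subset\mathbb R^a$ of parameters and $D\subset\mathbb R^b$ of cells, its workload is the matrix
$$W_f(Q,D)=(f(y,t))_{y\in Q,\;t\in D}.$$
The workload is *stable* if $f$ is constant on a neighborhood of each pair in $Q\times D$.

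We use the same notation for integer-valued functions with finitely many values. A database is a vector $x$ of nonnegative integer cell counts, and the true answers are $Wx$. The workload of all boxes in $\{1,\dots,M\}^k$ is written $\mathrm{AllRange}_k(M)$.

### 2.2 Differential privacy & error

**Definition 2.2 (Differential privacy).** A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal K(x)\in S]\le e^\epsilon\Pr[\mathcal K(x')\in S]+\delta$$
for every event $S$ and all databases with $\|x-x'\|_1=1$.

**Definition 2.3 (Optimal error).** Let
$$\mathrm{Opt}_{\epsilon,\delta}(W)=\inf_{\mathcal K}\ \sup_x\ \max_i\ \mathbb E\big(\mathcal K(x)_i-(Wx)_i\big)^2,$$
where $\mathcal K$ ranges over all $(\epsilon,\delta)$-differentially private mechanisms. Let $\mathrm{Err}_f(n)$ be the supremum of this quantity over workloads of $f$ with at most $n$ cells. Let $\mathrm{Err}^\circ_f(n)$ be the supremum over the stable ones.

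We use per-query error because the number of queries is unrestricted.

### 2.3 Semialgebraic sets

All partitions in this paper are finite and semialgebraic. We use the following standard facts [6, 8].

* **(S1)** Quantifiers can be eliminated, effectively so when the coefficients are rational. A semialgebraic set has finitely many connected components. Each is semialgebraic and relatively open.
* **(S2)** A semialgebraic function is continuous on each part of some partition. If its domain is open, it is analytic on a dense open semialgebraic subset.
* **(S3)** Every semialgebraic set can be partitioned into cylindrical pieces. These are built one coordinate at a time, as graphs of continuous functions or as open bands between them. A piece is connected, and its nonempty fibers over the initial coordinates are again pieces. Its projection to the initial coordinates is open onto the image.
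* **(S4)** A semialgebraic subset with empty relative interior has smaller dimension. The common real zeros of two coprime polynomials have codimension at least two. Removing a closed semialgebraic set of codimension at least two from a connected open set leaves it connected.

## 3 The Matrix Mechanism, Range Terms and Corners

This section expresses optimal error as a matrix norm. It then introduces one structure that bounds the norm from above and one that bounds it from below.

### 3.1 Measuring error

Given a factorization $W=RA$, the matrix mechanism answers the strategy $A$ with Gaussian noise and multiplies the result by $R$. The relevant quantity is the factorization norm
$$\gamma(W)=\min_{W=RA}\ \big(\text{largest row norm of }R\big)\cdot\big(\text{largest column norm of }A\big),$$
where the norms are Euclidean. Let $P(\epsilon,\delta)=2\ln(2/\delta)/\epsilon^2$.

**Proposition 3.1 ([16, 10]).** If $0<\delta\le\epsilon\le1/8$, then
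$$2^{-12}\epsilon^{-2}\gamma(W)^2\le \mathrm{Opt}_{\epsilon,\delta}(W)\le P(\epsilon,\delta)\,\gamma(W)^2 .$$
The matrix mechanism attains the upper bound.

A proof for our definitions is in Appendix A.1. For a matrix with $n$ columns and singular values $\sigma_j$, the singular value bound of [17] is $\mathrm{svdb}(W)=\frac1n(\sum_j\sigma_j)^2$.

**Proposition 3.2 (Known properties [15, 17, 19]).**

1. $\gamma$ is a norm. Deleting or repeating rows and columns does not increase it.
2. $\gamma$ is submultiplicative under entrywise products and multiplicative under Kronecker products.
3. If each row of $W'$ is a combination of rows of $W$ whose coefficients have absolute sum at most $C$, then $\gamma(W')\le C\gamma(W)$.
4. For every probability vector $\mu$ on the rows, $\gamma(W)^2\ge\mathrm{svdb}(\mathrm{diag}(\mu)^{1/2}W)$.

### 3.2 Range terms

**Definition 3.3 (Range term).** A *range term of order $k$* is a function
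$$[y\in A]\,[t\in B]\,[\kappa(y)=\lambda(t)]\prod_{i=1}^k[\alpha_i(y)>\beta_i(t)].$$
Here $A,B$ are semialgebraic sets, $\kappa,\lambda$ are semialgebraic vector-valued maps, and $\alpha_i,\beta_i$ are semialgebraic real functions.

A range term filters the tuples, groups them by a key, and asks a $k$-dimensional prefix query inside one group.

**Lemma 3.4.** If $f$ is an integer combination of range terms of order at most $k$, then its workloads on $n\ge2$ cells have $\gamma=O(\log^k n)$.

*Proof.* Filters and equality tests have $\gamma\le1$. For a comparison, sort the cells by $\beta_i$, so that each row becomes a prefix. Let $L=1+\lceil\log_2 n\rceil$ and use the dyadic intervals as the strategy [14]. Each cell lies in at most $L$ intervals, and each prefix is a disjoint union of at most $L$ of them. So $\gamma\le L$, and Proposition 3.2 completes the proof. ∎

### 3.3 Corners

**Definition 3.5 (Corner).** A *$k$-corner* of $f$, of size $M$ and height $h$, consists of points $y(u)$ for $u\in\{0,\dots,M\}^k$ and $t(v)$ for $v\in\{1,\dots,M\}^k$ with the following property. For all $v$, and all $u^0,u^1$ with $u_i^0<u_i^1$ for every $i$,
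$$\sum_{\sigma\in\{0,1\}^k}(-1)^{k-|\sigma|}\,f\big(y(u_1^{\sigma_1},\dots,u_k^{\sigma_k}),\,t(v)\big)=h\prod_{i=1}^k[u_i^0<v_i\le u_i^1]. \tag{1}$$
We say that $f$ *has $k$-corners in* a set $\Omega$ if, for every $M$, it has one of nonzero height with all pairs $(y(u),t(v))$ in $\Omega$.

On a corner, every box query is a multiple of a signed sum of $2^k$ queries of $f$. A $0$-corner is a single pair with $f(y,t)=h$. Heights are integers.

**Lemma 3.6.** The workload on a $k$-corner of size $M$ and nonzero height has $\gamma\ge(\ln M/(2\pi))^k$. Consequently, an integer combination of range terms of order less than $k$ does not have $k$-corners.

*Proof.* Let $L_M$ be the $M\times M$ prefix matrix. Its singular values are
$$\sigma_j=\frac1{2\sin\frac{(2j-1)\pi}{4M+2}}\ \ge\ \frac M{\pi j}.$$
The singular value bound gives $\gamma(L_M)\ge\ln M/\pi$. By (1), each row of $L_M^{\otimes k}$ is a combination of rows of the workload with coefficients of absolute sum at most $2^k$. This gives the first claim. A corner has $M^k$ cells, so the second claim follows from Lemma 3.4. ∎

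**Lemma 3.7.** Let $f_1,f_2$ take finitely many integer values. If $f_1+f_2$ has $k$-corners in $\Omega$, then $f_1$ or $f_2$ does.

The proof, by Ramsey's theorem, is in Appendix A.1.

## 4 The Order of a Predicate

We now show that range terms and corners always give matching bounds for separable predicates. Section 4.1 states the result, Section 4.2 proves it, and Section 4.3 treats integer grids.

### 4.1 The order theorem

**Definition 4.1 (Separable predicate).** A predicate is *separable* if it is a Boolean combination of conditions $\alpha(y)>\beta(t)$ and $\alpha(y)=\beta(t)$, with $\alpha,\beta$ semialgebraic. Its *order* is the least $k$ for which it is an integer combination of range terms of order at most $k$.

Conditions on $y$ alone or on $t$ alone are separable. By quantifier elimination, so is every first-order condition built from linear inequalities.

**Theorem 4.2.** Let $f$ be a separable predicate on $\mathbb R^a\times\mathbb R^b$ that is not identically zero, and let $k$ be its order.

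1. $f$ has $k$-corners and does not have $(k+1)$-corners. Moreover, $k\le\min(a,b)$.
2. There are $c,C>0$, depending only on $f$, such that for $n\ge2$ and $0<\delta\le\epsilon\le1/8$,
$$c\,\epsilon^{-2}\log^{2k}n\ \le\ \mathrm{Err}_f(n)\ \le\ C\,P(\epsilon,\delta)\log^{2k}n .$$
The matrix mechanism attains the upper bound.
3. If $f$ is given in separable form with rational coefficients, then $k$ and a decomposition of order $k$ can be computed.

Part 1 does not mention privacy, so it also applies where the matrix mechanism is not optimal.

**Corollary 4.3 (Equivalence with range counting).** Let $f$ be separable of order $k\ge1$. There is a constant $C$ such that, for all $\epsilon>0$ and $\delta\ge0$,
$$4^{-k}\,\mathrm{Opt}_{\epsilon,\delta}\big(\mathrm{AllRange}_k(\lfloor n^{1/k}\rfloor)\big)\ \le\ \mathrm{Err}_f(n)\ \le\ C\,\mathrm{Opt}_{\epsilon/C,\,\delta/C}\big(\mathrm{AllRange}_k(n)\big).$$

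**Example 4.4.** Table 1 lists several predicates. For intervals with ordered endpoints, overlap equals $1-[y_1>t_2]-[t_1>y_2]$. For Pareto comparability, the cubic terms cancel in $s_1s_2s_3+(1-s_1)(1-s_2)(1-s_3)$, where $s_i=[y_i>t_i]$. Ties leave at most two comparisons. A polygon has order at most two by Theorem 4.2, however many sides it has, and any vertex supplies $2$-corners.

| Predicate | Order | Error |
|---|---|---|
| $t$ agrees with $y$ on given attributes | 0 | $\Theta(1)$ |
| $t$ precedes $y$ lexicographically | 1 | $\Theta(\log^2n)$ |
| $y_1t_1>y_2t_2$, all variables positive | 1 | $\Theta(\log^2n)$ |
| interval $t$ overlaps interval $y$ | 1 | $\Theta(\log^2n)$ |
| interval $t$ is contained in interval $y$ | 2 | $\Theta(\log^4n)$ |
| $t-y$ lies in a fixed convex polygon | 2 | $\Theta(\log^4n)$ |
| $t,y\in\mathbb R^3$ are Pareto comparable | 2 | $\Theta(\log^4n)$ |
| $y$ dominates $t$ in $\mathbb R^3$ | 3 | $\Theta(\log^6n)$ |

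*Table 1: Orders and optimal errors, for fixed privacy parameters.*

For conjunctions of independent linear inequalities, the order has a closed form.

**Corollary 4.5.** Let $f=\prod_{i=1}^m[\alpha_i(y)>\beta_i(t)]$, where $\alpha_i,\beta_i$ are linear forms and the pairs $(\alpha_i,\beta_i)$ are linearly independent. The order of $f$ is the largest size of a set $I$ for which both $(\alpha_i)_{i\in I}$ and $(\beta_i)_{i\in I}$ are linearly independent.

Both corollaries are proved in Appendix A.3.

### 4.2 Proof of the order theorem

We remove one comparison at a time. The jump of $f$ across the wall $\alpha_m(y)=\beta_m(t)$ is a function on that wall. If the jump has corners, then crossing the wall adds a dimension to them. If it does not, then by induction it has low order, and we can subtract terms that cancel it. The remainder has no jump across the wall, and we show that it can be rewritten without the last comparison.

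On the wall, the common value of $\alpha_m$ and $\beta_m$ acts as a grouping key. The induction therefore needs the following setting.

**Definition 4.6 (System).** A *system* consists of semialgebraic sets $Y,T$, semialgebraic key maps $\kappa:Y\to\mathbb R^e$ and $\lambda:T\to\mathbb R^e$, and $m$ pairs of semialgebraic functions $\alpha_i:Y\to\mathbb R$, $\beta_i:T\to\mathbb R$. Its *domain* is
$$\Omega=\{(y,t):\kappa(y)=\lambda(t),\ \alpha_i(y)\ne\beta_i(t)\text{ for all }i\}.$$
Put $s_i=[\alpha_i(y)>\beta_i(t)]$. A function on $\Omega$ has *degree at most $k$* if $Y$ and $T$ can be partitioned so that, on each rectangle $(A\times B)\cap\Omega$, it equals an integer polynomial of degree at most $k$ in $s_1,\dots,s_m$. The zero function has degree $-1$.

The *fibers* of $A\subseteq Y$ are the sets $A_c=\{y\in A:\kappa(y)=c\}$, with the subspace topology. Fibers in $T$ are defined using $\lambda$.

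**Lemma 4.7.** $Y$ has a partition such that, on each part, all $\alpha_i$ are continuous and all nonempty fibers are connected. If $m\ge1$, we can also require that, on each part, $\alpha_m$ is either constant on every fiber or an open map on every fiber.

**Lemma 4.8.** $Y$ has a partition with the following property. Let $A$ be a part, let $c\in\mathbb R^e$, and let $U=\{y:\alpha_i(y)\in I_i\text{ for all }i\}$ for any open intervals $I_i$, possibly unbounded. Then $A_c\cap U$ lies in a single connected component of $Y_c\cap U$.

These two lemmas are proved in Appendix A.2. In Lemma 4.8, one partition serves all choices of intervals. This is what allows a comparison to be removed.

**Lemma 4.9.** Let $g$ be a semialgebraic function on $\Omega$ with finitely many integer values. If $g(\cdot,t)$ is locally constant on its domain for every $t$, then $g$ has finite degree.

*Proof.* Partition $Y$ by Lemma 4.8. For fixed $t$, prescribing $s=(s_1,\dots,s_m)$ confines each $\alpha_i(y)$ to an open half-line. So $g(\cdot,t)$ is constant on the points of a part $A$ that have sign vector $s$. Partition $T$ according to the finite table of these values, indexed by $(A,s)$, with a special entry when there is no such point. On each resulting rectangle, $g$ is an integer function of $s$, and hence an integer polynomial in $s$. ∎

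**Proposition 4.10.** Let $f$ have finite degree on the domain $\Omega$ of a system, and let $k\ge0$. Then one of the following holds.

* (A) $f$ has degree less than $k$.
* (B) $f$ has $k$-corners in $\Omega$, and each of $Y,T$ has a fiber of dimension at least $k$.

*Proof.* We use induction on $m$, for all systems and all $k$ at once. The cases $k=0$ and $m=0$ are immediate, so let $k,m\ge1$.

It suffices to prove the alternative on each rectangle of a partition. If (A) holds on all rectangles, a common refinement gives (A). If (B) holds on one, it holds for the whole system. We may therefore pass to rectangles freely, and we keep the names $Y,T$ when we do.

Write $s'=(s_1,\dots,s_{m-1})$. We may assume that $Y$ and $T$ satisfy the conclusion of Lemma 4.7 and that
$$f=F(s')+s_m\,G(s')\quad\text{on }\Omega$$
for integer polynomials $F,G$. We use two systems with $m-1$ comparisons. The first simply drops comparison $m$, and its domain is $\Omega^+\supseteq\Omega$. The second also appends $\alpha_m,\beta_m$ to the keys, and its domain is the wall
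$$\Omega^0=\{(y,t)\in\Omega^+:\alpha_m(y)=\beta_m(t)\}.$$

*Step 1: one-sided comparisons.* Suppose $\alpha_m$ is constant on each fiber. When the keys agree, $\alpha_m(y)$ is then determined by $\lambda(t)$, so the sign of $\alpha_m(y)-\beta_m(t)$ depends on $t$ alone. Partition $T$ by this sign. On each part, either $\Omega$ is empty, or $\Omega=\Omega^+$ and $s_m$ is constant. The induction hypothesis applies. The case of $\beta_m$ is symmetric.

From now on, $\alpha_m$ and $\beta_m$ are open on fibers. Apply the induction hypothesis to $G(s')$ on $\Omega^0$, with $k-1$ in place of $k$.

*Step 2: the jump has corners.* Suppose (B) holds for $G$, and take a $(k-1)$-corner of size $M$ and nonzero height in $\Omega^0$. All its points have the same key and the same value $\theta$ of $\alpha_m$ or $\beta_m$.

The first $m-1$ comparisons are strict on the finitely many pairs of the corner. So each point has a neighborhood in its fiber within which it can move without changing any $s'$. By openness, for small $\eta>0$ these neighborhoods contain points $y(u,i)$ and $t(v,j)$ with
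$$\alpha_m(y(u,i))=\theta+\eta\,(i+\tfrac12),\qquad \beta_m(t(v,j))=\theta+\eta j,$$
for $0\le i\le M$ and $1\le j\le M$. All the new pairs lie in $\Omega$, and
$$f\big(y(u,i),t(v,j)\big)=F\big(s'(u,v)\big)+[j\le i]\;G\big(s'(u,v)\big). \tag{2}$$
Taking a difference in $i$ removes $F$ and leaves $[i^0<j\le i^1]\,G$. The new points therefore form a $k$-corner of the same height.

A fiber for the enlarged key is a level set of an open map on an original fiber. By (S4), that original fiber has strictly larger dimension. This proves (B).

*Step 3: the jump has low degree.* Suppose instead that (A) holds for $G$. Pass to a rectangle on which $G(s')=\tilde G(s')$ throughout $\Omega^0$, where $\tilde G$ has degree less than $k-1$. Define
$$g=F(s')+s_m\big(G(s')-\tilde G(s')\big)\quad\text{on }\Omega^+ .$$
Then $f=g+s_m\tilde G$ on $\Omega$, and $s_m\tilde G$ has degree less than $k$.

For fixed $t$, the function $g$ is locally constant in $y$. Indeed, $s'$ is locally constant on $\Omega^+$, and so is $s_m$ away from the wall. At a point of the wall, $G(s')-\tilde G(s')$ is zero, so it is zero nearby as well.

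By Lemma 4.9 we may pass to a smaller rectangle on which $g$ is a polynomial in $s'$ alone. Apply Lemma 4.7 once more. Parts on which $\alpha_m$ is constant on fibers are handled by Step 1, so assume again that $\alpha_m$ is open on fibers.

Now apply the induction hypothesis to $g$ on $\Omega^+$. If $g$ has degree less than $k$, so does $f$, and (A) holds.

Otherwise $g$ has $k$-corners in $\Omega^+$, and the dimension condition holds. Move each point $y(u)$ of such a corner slightly within its fiber, so that $\alpha_m(y(u))$ differs from every $\beta_m(t(v))$ and no $s'$ changes. This shows that $g=f-s_m\tilde G$ has $k$-corners in $\Omega$. By Lemma 3.6, the summand $-s_m\tilde G$ does not have $k$-corners. By Lemma 3.7, $f$ has them, and (B) holds. ∎

*Proof of Theorem 4.2.* Let $(\alpha_i,\beta_i)$, $i\le m$, be the pairs of functions that occur in $f$. For $I\subseteq\{1,\dots,m\}$, form the system whose keys are $(\alpha_i)_{i\in I}$ and $(\beta_i)_{i\in I}$ and whose comparisons are the remaining pairs. The domains $\Omega_I$ partition $\mathbb R^a\times\mathbb R^b$, and $f$ has finite degree on each. Let $k'\ge0$ be the largest of these degrees.

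The indicator of $\Omega_I$ is
$$\prod_{i\in I}[\alpha_i=\beta_i]\prod_{i\notin I}\big(1-[\alpha_i=\beta_i]\big),$$
which expands into range terms of order zero. Hence $k\le k'$. By Proposition 4.10, $f$ has $k'$-corners and $k'\le\min(a,b)$. Lemma 3.6 now forces $k=k'$ and excludes $(k+1)$-corners. This proves part 1.

Part 2 follows from Proposition 3.1, Lemma 3.4, and Lemma 3.6 with $M=\lfloor n^{1/k}\rfloor$. When $k=0$ or $n$ is bounded, one nonzero entry gives the lower bound.

For part 3, read the proof of Proposition 4.10 as a recursion on $m$. It returns either a representation of degree less than $k$ or the verdict (B). Its partitions come from cylindrical decomposition and quantifier elimination, which are effective. It never has to construct a corner. ∎

### 4.3 Regular grids

The corners above may use irregularly spaced cells. For linear conditions, the same rates hold on the regular grid itself. A *Presburger condition* is a first-order formula over the integers with $+$ and $<$. Such formulas can also express congruences and rounding to a fixed unit.

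**Theorem 4.11.** Let $f$ be a satisfiable Presburger condition on $\mathbb Z^a\times\mathbb Z^b$. Let $W_N$ be its workload on all parameters and cells with coordinates in $\{-N,\dots,N\}$. There is an integer $k\ge0$ such that, for fixed $0<\delta\le\epsilon\le1/8$,
$$\mathrm{Opt}_{\epsilon,\delta}(W_N)=\Theta(\log^{2k}N).$$

The proof is in Appendix A.4.

## 5 The Gap Theorem

We now allow arbitrary predicates, in which parameters and attributes may be multiplied together.

### 5.1 Curvature

**Definition 5.1 (Curved predicate).** Suppose that, near a point $(y_0,t_0)$, the predicate $f$ agrees with $[p>0]$ outside the zero set of a polynomial $p$. Suppose also that $p=0$, $d_yp\ne0$ and $d_tp\ne0$ at this point. The *curvature rank* there is the rank of the mixed Hessian $p_{yt}$, restricted as a bilinear form to $\ker d_yp\times\ker d_tp$. The predicate is *curved* if this rank is positive at some such point.

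The rank does not depend on the defining function, because multiplying $p$ by a nonvanishing smooth function only rescales the restricted form. This is the curvature condition of Parcet, de la Salle and Tablate [24]. It concerns the joint space of parameters and tuples. For example, halfplanes of variable slope are curved, and so are translates of a disc.

**Theorem 5.2.** Let $f$ be a predicate on $\mathbb R^a\times\mathbb R^b$, and fix $0<\delta\le\epsilon\le1/8$.

1. If $f$ is not curved, then $\mathrm{Err}^\circ_f(n)$ is identically zero or is $\Theta(\log^{2k}n)$ for an integer $0\le k\le\min(a,b)$.
2. If $f$ has curvature rank $\rho\ge1$ at some point, then $\mathrm{Err}^\circ_f(n)=\Omega(n^{1-1/(\rho+1)})$. In particular, it is $\Omega(\sqrt n)$.

### 5.2 Proof of the gap theorem

We use two lemmas, proved in Appendix A.5. The first is a form of a known lower bound [1, 21].

**Lemma 5.3.** For $d\ge2$, there is a workload of halfspaces on $n=M^d$ points of $\mathbb R^d$ with $\gamma^2=\Omega(n^{1-1/d})$, in which no point lies on a bounding hyperplane.

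**Lemma 5.4.** Suppose $f$ is not curved. Then there is a system without keys whose domain $\Omega$ is open and dense in $\mathbb R^a\times\mathbb R^b$, together with a locally constant semialgebraic function $f^*:\Omega\to\{0,1\}$. Outside a closed, nowhere dense semialgebraic set $Z$, the function $f^*$ is defined and equals $f$.

*Proof of Theorem 5.2.* For part 1, Lemma 4.9 shows that $f^*$ has some finite degree $k$ on $\Omega$. Any stable workload of $f$ can be perturbed so that all its pairs avoid $Z$, without changing its matrix. If $k=-1$, every stable workload is therefore zero. Otherwise Lemma 3.4 gives $\gamma=O(\log^kn)$.

By Proposition 4.10, $f^*$ has $k$-corners in $\Omega$, and $k\le\min(a,b)$. Since $\Omega$ is open and $f^*$ is locally constant, these corners can also be perturbed to avoid $Z$. They then become stable workloads of $f$. Lemma 3.6 and Proposition 3.1 finish part 1.

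For part 2, evaluate all derivatives at the given point $(y_0,t_0)$. Choose vectors $e,e'$ with $d_yp(e)=d_tp(e')=1$. Choose linear maps $U:\mathbb R^\rho\to\ker d_yp$ and $V:\mathbb R^\rho\to\ker d_tp$ with $p_{yt}(U\xi,Vz)=\xi\cdot z$. For $(\xi_0,\xi)$ and $(z_0,z)$ in $\mathbb R^{1+\rho}$, put
$$y=y_0+\eta\,U\xi+\eta^2\big(\xi_0-\tfrac12p_{yy}(U\xi,U\xi)\big)e,$$
$$t=t_0+\eta\,Vz-\eta^2\big(z_0+\tfrac12p_{tt}(Vz,Vz)\big)e'.$$
Taylor's formula gives
$$p(y,t)=\eta^2\,(\xi_0+\xi\cdot z-z_0)+O(\eta^3).$$

Take the workload of Lemma 5.3 with $d=\rho+1$. After a small perturbation, each of its halfspaces is $\{z_0<\xi_0+\xi\cdot z\}$ or the complement of such a set. Complementing any set of rows changes $\gamma$ by at most one. The finitely many inequalities are strict, so for small $\eta$ the points above give a stable workload of $f$ with the resulting matrix. Proposition 3.1 completes the proof. ∎

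### 5.3 Tightness and limits

When tuples have two attributes, the classification of stable workloads is complete up to a logarithmic factor in the last case.

**Corollary 5.5.** Let $b=2$ and fix $0<\delta\le\epsilon\le1/8$. If $f$ is not curved, then $\mathrm{Err}^\circ_f(n)$ is $0$, $\Theta(1)$, $\Theta(\log^2n)$ or $\Theta(\log^4n)$. If $f$ is curved, then it lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log^2n)$.

*Proof.* Only the last upper bound remains. Any $r$ queries of $f$ divide the plane into $O(r^2)$ classes of indistinguishable points. For such set systems, the spanning path theorem [7; 18, Chapter 5] orders any $n$ points so that every query is a union of $O(\sqrt n)$ runs. Use the dyadic intervals of this order as the strategy. Each query is a disjoint union of $O(\sqrt n\log n)$ intervals, and each cell lies in $O(\log n)$ of them. ∎

The next example shows that part 1 of Theorem 5.2 fails without stability.

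**Example 5.6.** Let $f=[t_2=y_1t_1+y_2]$. It is not curved, and all its stable workloads are zero. Take
$$Q=\{1,\dots,M\}\times\{1,\dots,M^2\},\qquad D=\{1,\dots,M\}\times\{1,\dots,2M^2\}.$$
Each row has $M$ ones, each column has at most $M$, and two rows share at most one. So $\sum\sigma_j^2=M^4$ and $\sum\sigma_j^4\le2M^5$. Hölder's inequality gives $(\sum\sigma_j)^2\ge M^7/2$, and the singular value bound gives $\gamma^2\ge M/4$. Hence $\mathrm{Err}_f(n)=\Omega(n^{1/3})$. This computation is standard; see [2].

## 6 Related Work

Li and Miklau [17] introduced the singular value bound and studied its behavior under union and cross product. Every quantitative lower bound on $\gamma$ in this paper starts from their bound. Proposition 3.1 is due to Edmonds, Nikolov and Ullman [10], who build on a reduction of Bhaskara et al. [5]. HDMM [20] optimizes strategies numerically for workloads given as unions of products.

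The closest results on error rates concern particular families. Muthukrishnan and Nikolov [21] treat halfspaces and give lower bounds for boxes. Matoušek, Nikolov and Talwar [19] determine the order of the factorization norm of boxes. Nikolov [22] treats polytopes with prescribed facet directions. Reductions between specific rectangle problems go back to Edelsbrunner and Overmars [9]. Polylogarithmic bounds for linear conditions also appear in work on Zarankiewicz's problem [3, 25]. We know of no earlier result that gives the exact exponent for every linear condition, or a gap for every semialgebraic one.

Three ideas from other areas are used in the proofs.

* Parcet, de la Salle and Tablate [24] study Schur multipliers given by smooth domains. They show that a transverse boundary has zero curvature exactly when it is locally of the form $\alpha(y)=\beta(t)$. The local step of Lemma 5.4 is this observation. Our additions are the passage to a global description, the treatment of intersecting boundaries, and the exact exponent.
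* Varchenko and Gelfand [26] filter the functions on a hyperplane arrangement by their degree in the indicators of halfspaces, and detect the degree by repeated jumps. Proposition 4.10 is a nonlinear, two-sided analogue in which conditions on $y$ alone or $t$ alone are free.
* The fiberwise connectedness argument in Lemma 4.8 follows the approach of Basu, Gabrielov and Vorobjov [4] to monotone sets.

Corollary 4.3 transfers results about range counting to all separable predicates. For example, the recent lower bounds of Harrison and Leeman [13] for prefix counting apply to every predicate of order one. Nikolov and Tang [23] answer adaptively chosen queries with error within polylogarithmic factors of $\gamma$. With their mechanism, separable predicates keep polylogarithmic error when the parameters arrive online.

## 7 Conclusion

For separable conditions, all hardness comes from orthogonal range counting. Each such condition has an integer order, and a combination of hierarchical strategies attains its optimal rate at fixed privacy parameters. For stable workloads of polynomial conditions, curvature is the only further source of hardness, and it raises the error to at least $\sqrt n$.

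Two cases remain open. We do not know whether the largest curvature rank always determines the polynomial exponent. We also do not classify unstable workloads of non-separable conditions, where Example 5.6 shows that incidence geometry enters.

## A Proofs

### A.1 Error and corners

*Proof of Proposition 3.1.* Take an optimal factorization in which the largest column norm of $A$ is at most one. Release $R(Ax+g)$, where $g$ has independent Gaussian coordinates of variance $P(\epsilon,\delta)$. This gives the upper bound.

For the lower bound, let $\mathcal K$ have error $E<\infty$. Its outputs on neighboring databases are within total variation distance $1-e^{-\epsilon}+\delta\le2\epsilon$. Put $r=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Let $X$ be uniform on $\{0,\dots,4r-1\}^n$, and put
$$Z=\mathcal K(X)-WX,\qquad \Sigma=\mathbb E\,ZZ^T.$$
Every diagonal entry of $\Sigma$ is at most $E$.

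Let $w_j$ be column $j$ of $W$, and let $X'=X+re_j$. Then $Z-rw_j=\mathcal K(X)-WX'$. By privacy, this is within distance $2\epsilon r\le1/4$ of $\mathcal K(X')-WX'$. The latter is within distance $1/4$ of $Z$, because $X'$ is within distance $1/4$ of $X$.

Fix a vector $\theta$, and let $d=r|\theta\cdot w_j|$ and $v=\theta^T\Sigma\theta$. If $d>0$, the event $\{z:|\theta\cdot z|<d/2\}$ has probability at least $1-4v/d^2$ under $Z$. It has probability at most $4v/d^2$ under $Z-rw_j$. These differ by at most $1/2$, so $d^2\le16v$.

Thus $r^2w_jw_j^T\preceq16\Sigma$, and $w_j=\Sigma^{1/2}a_j$ for some $a_j$ of norm at most $4/r$. The rows of $\Sigma^{1/2}$ have norm at most $\sqrt E$, so $\gamma(W)\le64\epsilon\sqrt E$. ∎

*Proof of Lemma 3.7.* The case $k=0$ is immediate. For $k\ge1$ we use the product Ramsey theorem [12]. It states the following for fixed $k$, $M$ and a fixed number of colors, and for $M'$ large enough. Every coloring of the $k$-tuples of two-element subsets of $\{1,\dots,M'\}$ is constant on $\binom{H_1}2\times\dots\times\binom{H_k}2$ for some sets $H_i$ of size $2M+1$.

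Take a corner of $f_1+f_2$ of size $M'$ and height $h\ne0$. Color $(e_1,\dots,e_k)$ by the list of the $2^k$ values $f_2(y(u),t(v))$ with $\{u_i,v_i\}=e_i$ for all $i$. Index this list by the set of $i$ for which $v_i<u_i$.

Write $H_i=\{h_{i,0}<\dots<h_{i,2M}\}$. Keep the values $h_{i,2j}$ for $u_i$ and the values $h_{i,2j-1}$ for $v_i$. This gives a corner of $f_1+f_2$ of size $M$ and height $h$, on which $f_2$ depends only on the bits $[v_i\le u_i]$.

Consider the sum (1) for $f_2$. It cancels in coordinate $i$ unless $u_i^0<v_i\le u_i^1$. When this holds for all $i$, the sum equals a constant $h_2$. So the same points form corners of $f_2$ and $f_1$, of heights $h_2$ and $h-h_2$. At least one height is nonzero.

One of the two functions therefore has corners of nonzero height for infinitely many $M$. Restricting them gives corners of every size. ∎

### A.2 The partition lemmas

*Proof of Lemma 4.7.* By (S2), we may assume that $\kappa$ and all $\alpha_i$ are continuous. Then $y\mapsto(\kappa(y),\alpha_m(y),y)$ is a homeomorphism onto its image; the middle coordinate is omitted if $m=0$. Partition the image into cylindrical pieces and pull them back to $Y$.

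By (S3), each nonempty fiber of a piece over $c$ is connected. If the piece is a graph in the middle coordinate, then $\alpha_m$ is constant on each fiber. If it is a band, then each fiber projects openly onto an open interval in that coordinate. ∎

*Proof of Lemma 4.8.* The required property is preserved by refinement. It also suffices to prove it with $Y$ replaced by each part of a partition. So assume that all $\alpha_i$ are continuous.

We use induction on $m$, for all key maps at once. For $m=0$, apply Lemma 4.7. For $m\ge1$, refine three times.

1. Apply the induction hypothesis to $Y$, with key $(\kappa,\alpha_m)$ and functions $\alpha_1,\dots,\alpha_{m-1}$.
2. Refine each part by Lemma 4.7, with key $\kappa$. Let $B$ denote a resulting part.
3. Apply the induction hypothesis to each $B$, with key $\kappa$ and functions $\alpha_1,\dots,\alpha_{m-1}$. Let $A\subseteq B$ denote a resulting part.

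Fix $c$ and the intervals, and suppose $A_c\cap U$ is nonempty. Let $U'$ be defined by the first $m-1$ intervals, and let $X=Y_c\cap U$. By the third refinement, $A_c\cap U'$ lies in one component $K$ of $B_c\cap U'$. This component is open in $B_c$.

If $\alpha_m$ is constant on $B_c$, then $K$ is a connected subset of $X$, and we are done.

Otherwise $\alpha_m$ is open on $B_c$. The set $J=\alpha_m(K)\cap I_m$ is an interval. For $\theta\in J$, the first refinement shows that $K\cap\{\alpha_m=\theta\}$ lies in a connected subset of $X$. Let $C(\theta)$ be the component of $X$ that contains it.

The set $C(\theta)\cap K$ is open in $B_c$. Its image under $\alpha_m$ is therefore a neighborhood of $\theta$, and $C(\theta')=C(\theta)$ for every $\theta'$ in that neighborhood. So $C(\cdot)$ is locally constant on the interval $J$, and hence constant. This one component contains $A_c\cap U$. ∎

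### A.3 Consequences of the order theorem

*Proof of Corollary 4.3.* For the lower bound, place the database on a corner of size $\lfloor n^{1/k}\rfloor$. By (1), each box count is a signed sum of $2^k$ workload answers divided by a nonzero integer. This multiplies the mean squared error by at most $4^k$.

For the upper bound, write $f$ as a fixed integer combination of range terms. For each term, discard the cells outside its filter and group the others by key. Map each cell to its ranks under $\beta_1,\dots,\beta_k$, padding with constant coordinates if the term has lower order. Each query of the term is then zero or a box query in one group.

Run a mechanism for $\mathrm{AllRange}_k(n)$ independently on each group. A tuple affects at most one group per term. Dividing the privacy budget among the terms proves the bound. ∎

*Proof of Corollary 4.5.* Let $I$ be a largest set on which both families are independent. Since the pairs $(\alpha_i,\beta_i)$ are independent, there is a point $(y_0,t_0)$ at which $\alpha_i-\beta_i$ equals $0$ for $i\in I$ and $1$ otherwise. For small $\eta$, choose nearby points with
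$$\alpha_i(y(u))=\alpha_i(y_0)+\eta\,(u_i+\tfrac12),\qquad\beta_i(t(v))=\beta_i(t_0)+\eta v_i\qquad(i\in I).$$
They form an $|I|$-corner of height one, so the order is at least $|I|$.

The matroid intersection theorem [11] gives a set $J$ with
$$|I|=\mathrm{rank}(\alpha_i)_{i\in J}+\mathrm{rank}(\beta_i)_{i\notin J}.$$
The conjunction over $J$ depends on $y$ only through a linear image whose dimension is the first rank. By Theorem 4.2, its order is at most that rank. Likewise, the remaining conjunction has order at most the second rank. A product of range terms is a range term whose order is the sum of their orders, so $f$ has order at most $|I|$. ∎

### A.4 Regular grids

Call a system *linear* if its keys and comparisons are rational affine maps and $Y,T$ are Boolean combinations of rational halfspaces. For these systems, we use partitions into sets of the same kind.

Call $f$ *$k$-hard in $\Omega$* if there are constants $c,C>0$ with the following property. For all large $M$, there is a finite set $Q\times D\subseteq\Omega$ with $\gamma(W_f(Q,D))\ge c\log^kM$. Its coordinates have absolute value at most $M^C$ and a common denominator at most $M^C$.

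**Lemma A.1.** In a linear system, a function of finite degree either has degree less than $k$ or is $k$-hard in $\Omega$.

*Proof.* We follow the induction of Proposition 4.10 and check each place where it changes. For $k=0$, a nonempty Boolean combination of rational halfspaces contains a rational point.

*Partitions.* Partition into relatively open rational convex polyhedra. Lemma 4.8 then holds by convexity. The partitions of $T$ in Lemma 4.9 and in Step 1 are rational linear, by quantifier elimination. On each polyhedron, either $\alpha_m$ is constant on fibers, or there is a rational direction $e$ parallel to the polyhedron along which $\kappa$ is constant and $\alpha_m$ has slope one. The same holds for $\beta_m$, with a direction $e'$.

*Precision.* Only finitely many strict inequalities define the polyhedra and the signs. Points with common denominator $q$ satisfy those that hold with slack $\Omega(1/q)$.

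*Step 2.* Start with a hard workload for $G$ with denominator $q$. Use the points $y+\eta(i+\frac12)e$ and $t+\eta je'$, where $\eta=1/(C'qM)$ and $C'$ is a large integer constant. Equation (2) holds, and the new denominator is $O(qM)$. Subtracting the rows with $i=0$ leaves $W_G\otimes L_M$. By Proposition 3.2, the new workload has $\gamma\ge\gamma(W_G)\ln M/(2\pi)$.

*Step 3.* Start with a hard workload for $g$ with denominator $q$. Move every $y$ by $e/(C'q)$. All pairs now lie in $\Omega$, and the matrix of $g$ is unchanged. There are $M^{O(1)}$ cells, so the matrix of $s_m\tilde G$ has $\gamma=O(\log^{k-1}M)$. The triangle inequality shows that $f$ is $k$-hard. This replaces Lemma 3.7. ∎

*Proof of Theorem 4.11.* Say that a function on the integer lattice *has exponent $k$* if its matrix on the grid has $\gamma=\Theta(\log^kN)$. The zero function has exponent $-1$. Translating the grid, or scaling $N$ by a constant, does not affect the exponent. By Proposition 3.1, it suffices to show that $f$ has an exponent.

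By Presburger quantifier elimination, $f$ is determined by the residues of the coordinates modulo a fixed integer and the signs of finitely many integer affine forms $\ell_i(y,t)$. The residues divide the matrix into a constant number of blocks. The norm of the matrix lies between the maximum and the sum of the norms of the blocks. After reparametrizing a block, we may therefore assume that $f$ depends only on the signs.

A rational affine subspace $F$ has the form $\{\kappa(y)=\lambda(t)\}$, so its indicator $1_F$ has $\gamma\le1$. We show by induction on $\dim F$ that $f1_F$ has an exponent. This is trivial if $F$ has no lattice point. Otherwise translate so that $0\in F$.

Let $\ell_i^0$ be the linear part of $\ell_i$. Forms that are constant on $F$ have fixed signs, so we discard them. The rest define a linear system with domain
$$\Omega=\{z\in F:\ell_i^0(z)\ne0\text{ for all }i\}.$$
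Let $f^0$ be the function on $\Omega$ obtained by evaluating $f$ with the signs of the $\ell_i^0$, and let $k_0$ be its degree.

Let $C_0$ be an integer that bounds the constant terms of the $\ell_i$. Then $f=f^0$ wherever all $|\ell_i^0|>C_0$. The other lattice points of $F$ lie in finitely many proper rational affine subspaces $F_1,\dots,F_r$ of $F$. On the lattice,
$$f1_F=f^0\,1_\Omega\prod_j(1-1_{F_j})+\sum_j f1_{F_j}\prod_{j'<j}(1-1_{F_{j'}}).$$
By induction, each $f1_{F_j}$ has an exponent $k_j$. Let $k=\max(k_0,k_1,\dots,k_r)$. If $k=-1$, then $f1_F=0$. Otherwise the identity gives $\gamma=O(\log^kN)$.

For the lower bound, multiplying by $1_{F_j}$ does not increase $\gamma$. This settles the case $k=k_j$ with $j\ge1$. If $k=k_0$, take the workload of Lemma A.1, with denominator $q$, and multiply all its points by $(C_0+1)q$. The signs of the $\ell_i^0$ do not change. The new points are integral, have coordinates of size $M^{O(1)}$, and satisfy $|\ell_i^0|>C_0$. So $f=f^0$ on all the new pairs. Taking $M$ to be a small power of $N$ gives $\gamma=\Omega(\log^kN)$. ∎

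### A.5 Curved and flat boundaries

*Proof of Lemma 5.3.* Take the points $\{1,\dots,M\}^d$ and the random halfspace $\{z:\omega\cdot z<\tau\}$. Here $\omega$ is a uniform unit vector and $\tau$ is uniform in $[-dM,dM]$. Almost surely no point lies on its boundary. Choose one such halfspace for each row that has positive probability, and let $\mu$ be the resulting distribution on rows.

Below, the positive constants $c_i$ depend only on $d$. Two points $z,z'$ are separated with probability $c_1\|z-z'\|/M$. By scaling and rotation invariance,
$$\|z\|=c_2\int_{\mathbb R^d}\big(1-\cos(\xi\cdot z)\big)\,\|\xi\|^{-d-1}d\xi.$$
Let $x$ be a real vector indexed by the points, with $\sum_zx_z=0$. For a random row $w$,
$$\mathbb E(w\cdot x)^2=-\frac{c_1}{2M}\sum_{z,z'}x_zx_{z'}\|z-z'\|=\frac{c_3}M\int_{\mathbb R^d}\Big|\sum_zx_ze^{i\xi\cdot z}\Big|^2\frac{d\xi}{\|\xi\|^{d+1}}\ \ge\ \frac{c_4}M\|x\|^2 .$$
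The last step restricts the integral to $[-\pi,\pi]^d$ and applies Parseval's identity.

So $\mathrm{diag}(\mu)^{1/2}W$ has at least $n-1$ singular values of size at least $\sqrt{c_4/M}$. The singular value bound gives $\gamma(W)^2\ge c_4(n-1)^2/(nM)$. ∎

*Proof of Lemma 5.4.* Let $p_1,\dots,p_r$ be irreducible real polynomials, no two proportional, whose signs determine $f$. A *simple point* of $p_j$ is a point where $p_j=0$, $dp_j\ne0$, and all the other polynomials are nonzero. Call $p_j$ *active* if it involves both $y$ and $t$, and $f$ takes different values on the two sides of some simple point of $p_j$. We cover the zero set of each active polynomial by walls of comparisons.

*Local form.* Let $p$ be active. A nonzero partial derivative of $p$ is coprime to $p$. By (S4), there is therefore an open piece $H$ of $\{p=0\}$ across which $f$ changes and on which $d_yp\ne0$ and $d_tp\ne0$.

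Shrink $H$ and reorder the coordinates so that $H$ is a graph $t_1=\phi(y,t')$ with $\nabla_y\phi\ne0$. Since $f$ is not curved, the restricted mixed Hessian of $\phi-t_1$ vanishes on $H$. This says that every $t'$-derivative of $\nabla_y\phi$ is parallel to $\nabla_y\phi$. Hence the direction of $\nabla_y\phi$ does not depend on $t'$.

Fix a point $(y_0,t_0)\in H$ and put $\alpha(y)=\phi(y,t_0')$. Locally, $\phi(\cdot,t')$ is constant on the level sets of $\alpha$. So $\phi=\psi(\alpha(y),t')$, where $\psi(c,t_0')=c$. Solve $t_1=\psi(c,t')$ for $c=\beta(t)$. Near $(y_0,t_0)$ we then have
$$H=\{\alpha(y)=\beta(t)\},$$
where $\alpha$ and $\beta$ are analytic, semialgebraic and nonconstant.

*Global form.* There are irreducible real polynomials $q_1(y,c)$ and $q_2(t,c)$ with $q_1(y,\alpha(y))=0$ and $q_2(t,\beta(t))=0$ locally. Their resultant in $c$ vanishes on an open piece of $H$, so by (S4) it is divisible by $p$. Therefore $q_1(y,\cdot)$ and $q_2(t,\cdot)$ share a complex root whenever $p(y,t)=0$ and their leading coefficients are nonzero.

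Ordering the roots lexicographically gives semialgebraic functions $\zeta_i(y)$ and $\zeta'_j(t)$. No $\zeta_i$ equals a constant $c_0$ on an open set. Otherwise the real minimal polynomial of $c_0$ would divide $q_1$. Then $q_1$ would not involve $y$, and $\alpha$ would be constant.

By (S2), all $\zeta_i$ are analytic on each of finitely many connected open sets whose union is dense. For all but finitely many real $\tau$, every function
$$\alpha_i=\operatorname{Re}\zeta_i+\tau\operatorname{Im}\zeta_i$$
is nonconstant on each of these sets. Fix such a $\tau$, and put $\beta_j=\operatorname{Re}\zeta'_j+\tau\operatorname{Im}\zeta'_j$. The walls $\{\alpha_i(y)=\beta_j(t)\}$ are nowhere dense. They cover $\{p=0\}$ wherever the leading coefficients are nonzero.

*The system.* Use all these pairs $(\alpha_i,\beta_j)$, for all active polynomials, as the comparisons. Choose dense open semialgebraic sets $Y$ and $T$ on which these functions are continuous and the leading coefficients are nonzero. Also remove the zeros of every $p_j$ that involves only $y$ or only $t$. The domain $\Omega$ is open and dense, and it contains no zero of an active polynomial.

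Let $S$ be the set of points where some $p_j$ vanishes together with its gradient, or where two of the $p_j$ vanish. By (S4), $S$ has codimension at least two. At a point of $\Omega\setminus S$, either no $p_j$ vanishes, or the point is a simple point across which $f$ does not change. So $f$, restricted to the points where no $p_j$ vanishes, extends to a locally constant function on $\Omega\setminus S$.

Each component of $\Omega$ stays connected when $S$ is removed, so this extension takes one value on each component. These values define $f^*$. Finally, let $Z$ be the union of the complement of $\Omega$ with the zero sets of the $p_j$. ∎
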